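\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\Ric}{\mathrm{Ric}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Convergence for the Riemannian Langevin Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gatmiry and Vempala showed that the Riemannian Langevin Algorithm converges in relative entropy on self-concordant Hessian manifolds when the target is smooth and satisfies a log-Sobolev inequality. We give a short proof of their theorem that uses no stochastic calculus. It has two ingredients: (1) a comparison of the geodesic step with the gradient flow, and (2) Gross's hypercontractivity computation, with a reference measure that moves along this flow. The geometry enters only through a lower bound on Ricci curvature. The proof therefore applies to every complete manifold with such a bound, and it gives a bias that is quadratic, rather than linear, in the step size.
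\end{abstract}

\section{Introduction}

Many sampling algorithms are time discretizations of a diffusion. The diffusion itself is often easy to analyze. On a Riemannian manifold $(\M,g)$, if the target $\nu=e^{-F}dv_g$ satisfies a log-Sobolev inequality (LSI) with constant $\alpha$, a few lines show that the relative entropy $H_\nu$ decays like $e^{-2\alpha t}$ along Langevin diffusion~\cite{BGL14}. The discretization has required far more work, which raises a question:
\begin{center}
{\em How much of the geometry does a convergence proof for the discrete algorithm need?}
\end{center}
The algorithm in question is the following.

\begin{definition}[Riemannian Langevin Algorithm (RLA)]
Fix a step size $\epsilon>0$ and put
\[
T(x)=\exp_x(-\epsilon\nabla F(x)).
\]
Given $x_k$, let $x_{k+1}$ be the position at time $\epsilon$ of a Brownian motion on $\M$, with generator $\Delta$, started at $T(x_k)$. The law of $x_k$ is denoted by $\rho_k$.
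\end{definition}

In $\R^n$, Vempala and Wibisono~\cite{VW19} proved convergence under LSI by differentiating $H_\nu$ along an interpolation of one step. Li and Erdogdu~\cite{LE20} carried this method to products of spheres. Wang, Lei and Panageas~\cite{WLP20} treated a related algorithm under extra assumptions on the laws of the iterates. Gatmiry and Vempala~\cite{GV22} extended the method to self-concordant Hessian manifolds, and we know of no other proof of their theorem. Other work on manifolds concerns different algorithms, such as the geometric Euler scheme~\cite{CZS22} and the proximal sampler~\cite{GBM25}.

\begin{definition}[Self-concordance]
A Hessian metric $g=D^2\phi$ is $\gamma_1$-self-concordant if $\pm Dg(v)\preceq\gamma_1\|v\|_g\,g$ for all $v$. It is $(\gamma_1,\gamma_2,\gamma_3)$-second-order self-concordant~\cite{GV22} if also, for all $v,w$,
\[
\langle Dg(v),Dg^{-1}(w)\rangle\le n\gamma_2^2\|v\|_g\|w\|_g,
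\qquad
\pm D^2g(v,w)\preceq\gamma_3^2\|v\|_g\|w\|_g\,g .
\]
\end{definition}

Here is the main theorem of~\cite{GV22}, with explicit constants. Following that paper, we take $\gamma_1,\gamma_2,\gamma_3,L_2,L_3\ge1$.

\begin{theorem}[Hessian manifolds]\label{thm:hessian}
Let $\M$ be an $n$-dimensional $(\gamma_1,\gamma_2,\gamma_3)$-second-order self-concordant Hessian manifold. Suppose that $\nu=e^{-F}dv_g$ satisfies LSI with constant $\alpha\le1$, and that $\|\nabla^2F\|\le L_2$ and $\|\nabla^3F\|\le L_3$. Put
\[
\gamma^2=\gamma_1^2+\gamma_2^2+\gamma_3^2,
\qquad
B=n^{5/2}\gamma^2L_2+\sqrt n\,L_2^2+nL_3 .
\]
For every initial distribution $\rho_0$ and every step size
\begin{equation}\label{eq:step}
\epsilon\le 1/\max\{n\gamma_1^2,\ 5L_2,\ L_2^2,\ nL_3\},
\end{equation}
the iterates of RLA satisfy
\begin{equation}\label{eq:main}
H_\nu(\rho_k)\le e^{-\alpha\epsilon k/4}H_\nu(\rho_0)+100\,B\epsilon/\alpha .
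\end{equation}
If also $\epsilon\le\delta\alpha/(200B)$, then $H_\nu(\rho_k)\le\delta$ for all $k\ge\frac{4}{\alpha\epsilon}\log(2H_\nu(\rho_0)/\delta)$. For $\delta\le100/\alpha$, this last condition on $\epsilon$ already implies~\eqref{eq:step}.
\end{theorem}

The version in~\cite{GV22} has $3/16$ in place of $1/4$. It also asks that $\rho_0$ have a square integrable density and a finite second moment.

\begin{remark}[The step size]
The statement printed in~\cite{GV22} allows every $\epsilon\le1$, but the proof there (Section~5) imposes
\[
\epsilon\le\frac1{n^{3/2}\gamma^2+nL_3+n^{3/2}\gamma_1L_2+L_2^2}
\qquad\text{and}\qquad
\epsilon\lesssim\frac{\alpha}{n^{3/2}\gamma^2}.
\]
The first of these implies~\eqref{eq:step}, because $4+L_2+L_2^2\ge5L_2$. So Theorem~\ref{thm:hessian} covers every step size treated there.

Without some such restriction the statement is false. On the Euclidean line, take $\nu=\mathcal N(0,1/3)$, $\rho_0=\mathcal N(0,\sigma_0^2)$ with $\sigma_0\ge1$, and $\epsilon=1$. Then $\rho_k=\mathcal N(0,\sigma_k^2)$ with $\sigma_{k+1}^2=4\sigma_k^2+2$, and $H_\nu(\rho_k)$ increases to infinity.
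\end{remark}

We deduce Theorem~\ref{thm:hessian} from a statement that involves no Hessian structure.

\begin{theorem}[Ricci curvature bounded below]\label{thm:ricci}
Let $\M$ be a complete $n$-dimensional manifold with $\Ric\succeq-\kappa g$, where $\kappa\ge0$. Suppose that $F\in C^2$, that $\|\nabla^2F\|\le L$, that $\Delta F$ is $N$-Lipschitz, and that $\nu=e^{-F}dv_g$ satisfies LSI with constant $\alpha\le L$. If $L\epsilon\le1/5$ and $\kappa\epsilon\le1/2$, then for every $\rho_0$,
\[
H_\nu(\rho_k)\le e^{-\alpha\epsilon k/4}H_\nu(\rho_0)+100\,(nL^3+N^2)\,\epsilon^2/\alpha .
\]
\end{theorem}

In $\R^n$, errors of order $\epsilon^2$ under third-order smoothness are known. They were obtained for the unadjusted algorithm by Mou, Flammarion, Wainwright and Bartlett~\cite{MFWB19} and, under a bound on $\nabla\Delta F$, by Altschuler and Chewi~\cite{AC24}. Wibisono~\cite{Wib19} proved a bound of the same shape as ours for the proximal Langevin algorithm.

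\paragraph{The log barrier.}
The log barrier of a polytope has $\gamma_1=2$. In this case Theorem~\ref{thm:ricci} reduces the dependence on the accuracy from $1/\delta$ in~\cite{GV22} to $1/\sqrt\delta$.

\begin{corollary}\label{cor:polytope}
Let $\M$ be the interior of a polytope with the log barrier metric, let $F$ be as in Theorem~\ref{thm:hessian}, and let $\delta\le1$. With $\epsilon^2=\alpha\delta/(200(nL_2^3+n^2L_3^2))$, RLA reaches $H_\nu(\rho_k)\le\delta$ after
\[
k=O\Big(\frac{\sqrt n\,L_2^{3/2}+nL_3}{\alpha^{3/2}\sqrt\delta}\,\log\frac{2H_\nu(\rho_0)}{\delta}\Big)
\]
steps.
\end{corollary}

\subsection{Approach}

The proof in~\cite{GV22} follows the density of the iterates and must commute a gradient with a Brownian expectation. This calls for the derivative of a stochastic flow, It\^o expansions of three squared norms, and estimates on the derivative of $g^{-1/2}$. That proof also uses Jacobi fields to propagate integrability, and Talagrand's inequality. We need none of these.

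We follow a test function instead. Let $P_t$ be the heat semigroup, so that the transition operator of RLA is $Kf=(P_\epsilon f)\circ T$. By duality, it suffices to show that $K$ is almost hypercontractive:
\begin{equation}\label{eq:goal}
\frac1q\log\E_\nu e^{qKf}\le\log\E_\nu e^f+O(\epsilon^3),\qquad q=e^{\alpha\epsilon/4}.
\end{equation}
Here $f$ may be taken smooth and compactly supported, so the regularity of $\rho_k$ plays no role.

Let $\Phi_t$ be the flow of $-\nabla F$. The image $\nu_t$ of $\nu$ under $\Phi_t$ has an explicit density and inherits LSI. If $T$ were equal to $\Phi_\epsilon$, then~\eqref{eq:goal} would be a hypercontractive estimate for $P_\epsilon$ between $\nu$ and $\nu_\epsilon$, which one differentiation in $t$ provides. In fact $T(x)$ lies within $O(L\epsilon^2\|\nabla F(x)\|)$ of $\Phi_\epsilon(x)$, whatever the curvature. By the log-Harnack inequality, this displacement costs $O(L^2\epsilon^3\|\nabla F(x)\|^2)$. We absorb that cost by moving the reference measure slightly more slowly than the flow.

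The tools are known. The differentiation is that of Gross~\cite{Gro75}, in the exponential form used by Bobkov, Gentil and Ledoux~\cite{BGL01}. Viewing the algorithm as a splitting into transport and heat flow follows~\cite{Wib18}, and carrying LSI through the transport step appears in the R\'enyi analysis of~\cite{VW19}. Converting a displacement into an entropy error by a Harnack-type inequality is the principle behind~\cite{AC24}. Hypercontractivity of heat flows is also used in the recent dual analysis of variational schemes in~\cite{Dual26}. Our contribution is to combine these tools around the measures $\nu_t$.

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

Manifolds are smooth, connected, complete and without boundary. Completeness is automatic for the metrics in~\cite{GV22}; see Section~\ref{sec:hessian}. We write $D$ for Euclidean derivatives, $\nabla$ for covariant derivatives, $\Delta$ for the Laplace--Beltrami operator and $d(\cdot,\cdot)$ for the distance. Inner products and norms are those of $g$, and tensors carry the operator norm. Gradients of locally Lipschitz functions are taken almost everywhere. By completeness, there are compactly supported Lipschitz cutoffs $0\le\chi_j\le1$ with $\chi_j\uparrow1$ and $\sup\|\nabla\chi_j\|\to0$.

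The hypotheses of Theorem~\ref{thm:ricci} are in force until that theorem is proved. In particular,
\[
|\Delta F|\le nL,\qquad e^{2L\epsilon}\le e^{2/5}\le3/2 .
\]

\subsection{Entropy and isoperimetry}

For probability measures $\pi=e^h\mu$, put $H_\mu(\pi)=\E_\pi h$ and $I_\mu(\pi)=\E_\pi\|\nabla h\|^2$. The measure $\mu$ satisfies LSI with constant $\alpha>0$ if $H_\mu(\pi)\le I_\mu(\pi)/(2\alpha)$ whenever $h\in C^1$. The Donsker--Varadhan formula~\cite[Lemma~1.4.3]{DE97} states that, for every probability measure $\rho$,
\begin{equation}\label{eq:DV}
H_\nu(\rho)=\sup_f\big\{\E_\rho f-\log\E_\nu e^f\big\},
\end{equation}
where $f$ ranges over bounded measurable functions. By bounded approximation in $L^1(\rho+\nu)$, the supremum over $f\in C_c^\infty(\M)$ is the same.

The next lemma is due, in $\R^n$, to Chewi, Erdogdu, Li, Shen and Zhang~\cite{CELSZ21}.

\begin{lemma}\label{lem:moment}
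If $\pi=e^h\nu$ is a probability measure and $h$ is locally Lipschitz, then
\[
\E_\pi\|\nabla F\|^2\le I_\nu(\pi)+2nL .
\]
In particular, $\E_\nu\|\nabla F\|^2<\infty$.
\end{lemma}

\begin{proof}
Integration by parts gives
\begin{align*}
\E_\pi\|\chi_j\nabla F\|^2
&=\E_\pi\big[\chi_j^2\Delta F+\langle\chi_j\nabla F,\ \chi_j\nabla h+2\nabla\chi_j\rangle\big]\\
&\le nL+\tfrac12\E_\pi\|\chi_j\nabla F\|^2+\tfrac12\E_\pi\|\chi_j\nabla h+2\nabla\chi_j\|^2 .
\end{align*}
Rearrange and let $j\to\infty$.
\end{proof}

\subsection{The heat semigroup}

We use the following standard consequences of $\Ric\succeq-\kappa g$; see~\cite[Section~3.2]{BGL14} and~\cite{Wan10}. The semigroup $P_t=e^{t\Delta}$ satisfies $P_t1=1$. For $\varphi\in C_c^\infty$ we have $\partial_tP_t\varphi=\Delta P_t\varphi=P_t\Delta\varphi$. For bounded $\varphi\in C^1$ with bounded gradient,
\begin{equation}\label{eq:BE}
\|\nabla P_t\varphi\|^2\le e^{2\kappa t}P_t\|\nabla\varphi\|^2 .
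\end{equation}

Given $f\in C_c^\infty(\M)$, define $u_t=4\log P_te^{f/4}$. Since $e^{f/4}-1\in C_c^\infty$, the facts above show that $u_t$, $\nabla u_t$ and $\Delta u_t$ are bounded on $[0,\epsilon]\times\M$, and that
\begin{equation}\label{eq:HJ}
u_0=f,\qquad \partial_tu_t=\Delta u_t+\tfrac14\|\nabla u_t\|^2 .
\end{equation}

Wang's log-Harnack inequality~\cite[Theorem~1.1]{Wan10} states that, for bounded $\varphi$ with $\inf\varphi>0$,
\[
P_t(\log\varphi)(y)\le\log P_t\varphi(z)+\frac{\kappa\,d(y,z)^2}{2(1-e^{-2\kappa t})},
\]
where the last term is $d(y,z)^2/(4t)$ if $\kappa=0$. Take $\varphi=e^{f/4}$ and $t=\epsilon$, and use $a/(1-e^{-a})\le1+a$ with $a=2\kappa\epsilon\le1$. This gives
\begin{equation}\label{eq:harnack}
P_\epsilon f(y)\le u_\epsilon(z)+\frac{2}{\epsilon}\,d(y,z)^2\qquad\text{for all }y,z\in\M .
\end{equation}
This inequality is only one step beyond~\eqref{eq:BE}, and we recall its usual derivation. Along a minimizing geodesic $c:[0,\epsilon]\to\M$ from $z$ to $y$,
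\[
\frac{d}{ds}\,(P_su_{\epsilon-s})(c(s))
=-\tfrac14P_s\|\nabla u_{\epsilon-s}\|^2+\langle\nabla P_su_{\epsilon-s},\dot c\rangle
\le e^{2\kappa s}\,\frac{d(y,z)^2}{\epsilon^2},
\]
and $\int_0^\epsilon e^{2\kappa s}ds\le(e-1)\epsilon\le2\epsilon$.

\section{The geodesic step and a related flow}

Let $\Phi_t$ be the flow of $-\nabla F$. Along a trajectory, $J_t=d\Phi_t(v)$ solves $\nabla_tJ_t=-\nabla^2F\,J_t$. Moreover, $d\Phi_t(\nabla F)=\nabla F\circ\Phi_t$. Gr\"onwall's inequality therefore gives
\begin{equation}\label{eq:gronwall}
\|d\Phi_t\|\le e^{L|t|},\qquad
e^{-L|t|}\|\nabla F\|\le\|\nabla F\|\circ\Phi_t\le e^{L|t|}\|\nabla F\| .
\end{equation}
Trajectories thus have finite length in finite time, so $\Phi_t$ is a diffeomorphism for every $t\in\R$.

Let $\nu_t$ be the image of $\nu$ under $\Phi_t$. Its density with respect to $v_g$ is $e^{-F\circ\Phi_{-t}}\,|\det d\Phi_{-t}|$. By Liouville's formula for the Jacobian,
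\begin{equation}\label{eq:psi}
\nu_t=e^{\psi_t}\nu,\qquad
\psi_t=\int_0^t\big(\Delta F-\|\nabla F\|^2\big)\circ\Phi_{-s}\,ds\qquad(t\in\R).
\end{equation}

\begin{lemma}\label{lem:measures}
For $0\le t\le\epsilon$:
\begin{enumerate}
\item[(a)] $\nu_t$ satisfies LSI with constant $2\alpha/3$;
\item[(b)] $\psi_t\le nLt$ and $\|\nabla\psi_t\|\le\frac32\epsilon\,(N+2L\|\nabla F\|)$;
\item[(c)] $\psi_{-t}\ge\frac t2\|\nabla F\|^2-nLt$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\pi=e^h\nu_t$, then $\pi$ is the image of $\tilde\pi=e^{h\circ\Phi_t}\nu$ under $\Phi_t$. Hence
\[
H_{\nu_t}(\pi)=H_\nu(\tilde\pi)\le\frac1{2\alpha}I_\nu(\tilde\pi)\le\frac{e^{2Lt}}{2\alpha}I_{\nu_t}(\pi),
\]
which gives (a). The integrand in~\eqref{eq:psi} is at most $nL$. By~\eqref{eq:gronwall}, its gradient has norm at most $e^{Ls}(N+2Le^{Ls}\|\nabla F\|)$. This gives (b). For (c), write $\psi_{-t}=\int_0^t(\|\nabla F\|^2-\Delta F)\circ\Phi_s\,ds$ and use the lower bound in~\eqref{eq:gronwall}.
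\end{proof}

\begin{lemma}\label{lem:distance}
For every $x\in\M$, we have $d(T(x),\Phi_\epsilon(x))^2\le\frac38L^2\epsilon^4\|\nabla F(x)\|^2$.
\end{lemma}

\begin{proof}
Let $c(t)=\exp_x(-t\nabla F(x))$. The vector field $w=\dot c+\nabla F(c)$ along $c$ vanishes at $t=0$ and has covariant derivative $\nabla^2F\,\dot c$. So $\|w(t)\|\le Lt\|\nabla F(x)\|$. The curve $t\mapsto\Phi_{\epsilon-t}(c(t))$, for $0\le t\le\epsilon$, joins $\Phi_\epsilon(x)$ to $T(x)$ and has velocity $d\Phi_{\epsilon-t}(w(t))$. By~\eqref{eq:gronwall}, its length is at most $\frac12e^{L\epsilon}L\epsilon^2\|\nabla F(x)\|$.
\end{proof}

\section{Bounding the error of one step}

Fix $f\in C_c^\infty(\M)$, and let $u_t$ be as in~\eqref{eq:HJ}. For $0\le t\le\epsilon$, put
\[
\eta=2L^2\epsilon^2,\qquad\theta=1-\eta,\qquad q_t=e^{\alpha t/4},\qquad
\Lambda(t)=\frac1{q_t}\log\E_{\nu_{\theta t}}e^{q_tu_t}.
\]
Then $0<\theta<1$, $1\le q_t\le4/3$, and $\Lambda(0)=\log\E_\nu e^f$. The two lemmas below together give~\eqref{eq:goal}.

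\begin{lemma}\label{lem:endpoint}
We have $\displaystyle\frac1{q_\epsilon}\log\E_\nu e^{q_\epsilon Kf}\le\Lambda(\epsilon)+2nL^3\epsilon^3$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:harnack} with $y=T(x)$ and $z=\Phi_\epsilon(x)$, then Lemma~\ref{lem:distance}, and then Lemma~\ref{lem:measures}(c) with $t=\eta\epsilon=2L^2\epsilon^3$:
\[
q_\epsilon Kf
\le q_\epsilon u_\epsilon\circ\Phi_\epsilon+L^2\epsilon^3\|\nabla F\|^2
\le q_\epsilon u_\epsilon\circ\Phi_\epsilon+\psi_{-\eta\epsilon}+2nL^3\epsilon^3 .
\]
Now exponentiate and integrate against $\nu$. The claim follows because $\Phi_\epsilon$ maps $e^{\psi_{-\eta\epsilon}}\nu=\nu_{-\eta\epsilon}$ to $\nu_{\theta\epsilon}$.
\end{proof}

\begin{lemma}\label{lem:gross}
For $0<t<\epsilon$, we have $\Lambda'(t)\le20\,(nL^3+N^2)\,\epsilon^2$.
\end{lemma}

\begin{proof}
Write $q=q_t$, $u=u_t$, $\psi=\psi_{\theta t}$ and $U=q\nabla u$. Consider the probability measure $\pi=e^{q(u-\Lambda(t))}\nu_{\theta t}$. It satisfies
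\[
\nabla\log(\pi/\nu_{\theta t})=U,\qquad\nabla\log(\pi/\nu)=U+\nabla\psi .
\]
By Lemma~\ref{lem:measures}(b), the density $\pi/\nu$ is bounded. Lemmas~\ref{lem:moment} and~\ref{lem:measures}(b) then show that $\|\nabla F\|$ and $\|\nabla\psi\|$ lie in $L^2(\pi)$. In particular $I_\nu(\pi)<\infty$.

We have $\E_{\nu_{\theta t}}e^{q_tu_t}=\E_\nu\exp(q_tu_t\circ\Phi_{\theta t})$. The time derivative of this last integrand is bounded by a constant times $1+\|\nabla F\|$, so we may differentiate under the expectation. Using $q'=\alpha q/4$, we obtain
\[
q\Lambda'=\frac\alpha4H_{\nu_{\theta t}}(\pi)+q\,\E_\pi\big[\partial_tu-\theta\langle\nabla F,\nabla u\rangle\big].
\]
Integration by parts, justified by the cutoffs $\chi_j$ and dominated convergence, gives
\[
q\,\E_\pi\big[\Delta u-\langle\nabla F,\nabla u\rangle\big]=-\E_\pi\langle U,U+\nabla\psi\rangle .
\]
Together with~\eqref{eq:HJ}, this yields
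\[
q\Lambda'=\frac\alpha4H_{\nu_{\theta t}}(\pi)+\frac1{4q}\E_\pi\|U\|^2+\eta\,\E_\pi\langle U,\nabla F\rangle-\E_\pi\langle U,U+\nabla\psi\rangle .
\]
The first term is at most $\frac3{16}\E_\pi\|U\|^2$, by Lemma~\ref{lem:measures}(a). The second is at most $\frac14\E_\pi\|U\|^2$. The third is at most $\frac1{16}\E_\pi\|U\|^2+4\eta^2\E_\pi\|\nabla F\|^2$. The coefficients of $\E_\pi\|U\|^2$ add up to $\frac12$, and
\[
\tfrac12\|U\|^2-\langle U,U+\nabla\psi\rangle=-\tfrac12\|U+\nabla\psi\|^2+\tfrac12\|\nabla\psi\|^2 .
\]
Therefore
\begin{align*}
q\Lambda'
&\le-\tfrac12I_\nu(\pi)+\tfrac12\E_\pi\|\nabla\psi\|^2+4\eta^2\,\E_\pi\|\nabla F\|^2\\
&\le-\tfrac12I_\nu(\pi)+\tfrac94N^2\epsilon^2+10L^2\epsilon^2\,\E_\pi\|\nabla F\|^2
\tag{Lemma~\ref{lem:measures}(b), $4\eta^2\le L^2\epsilon^2$}\\
&\le\big(10L^2\epsilon^2-\tfrac12\big)I_\nu(\pi)+\tfrac94N^2\epsilon^2+20nL^3\epsilon^2 .
\tag{Lemma~\ref{lem:moment}}
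\end{align*}
Since $10L^2\epsilon^2\le2/5$ and $q\ge1$, the lemma follows.
\end{proof}

\section{Rate of convergence}

\begin{proof}[Proof of Theorem~\ref{thm:ricci}]
Let $q=e^{\alpha\epsilon/4}$ and $b=22(nL^3+N^2)\epsilon^3$. For $f\in C_c^\infty(\M)$, apply~\eqref{eq:DV} to the bounded function $qKf$, and then use Lemmas~\ref{lem:endpoint} and~\ref{lem:gross}:
\[
\E_{\rho_{k+1}}f=\E_{\rho_k}Kf
\le\frac1qH_\nu(\rho_k)+\frac1q\log\E_\nu e^{qKf}
\le\frac1qH_\nu(\rho_k)+\log\E_\nu e^f+b .
\]
Subtract $\log\E_\nu e^f$ and take the supremum over $f$. By~\eqref{eq:DV} again,
\[
H_\nu(\rho_{k+1})\le e^{-\alpha\epsilon/4}H_\nu(\rho_k)+b .
\]
Now iterate. With $a=\alpha\epsilon/4\le1/20$, the accumulated error is at most
\[
\frac b{1-e^{-a}}\le\frac{(1+a)\,b}{a}\le100\,(nL^3+N^2)\,\epsilon^2/\alpha .\qedhere
\]
\end{proof}

\section{Self-concordant geometry}\label{sec:hessian}

The metrics in~\cite{GV22} come from a function $\phi$ that is either defined on all of $\R^n$ or is a barrier for an open convex set. Such a metric is complete when it is $\gamma_1$-self-concordant. Indeed, the compact ellipsoid $\{x+v:\|v\|_{g(x)}\le1/\gamma_1\}$ lies in the domain, and $g\succeq g(x)/4$ on it~\cite[Theorem~2.1.1]{NN94}. So every open Riemannian ball of radius $1/(2\gamma_1)$ is relatively compact.

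It remains to bound the curvature. The formula used below is classical; see, e.g.,~\cite{Tot04}.

\begin{lemma}\label{lem:ricci}
A $\gamma_1$-self-concordant Hessian metric satisfies $\Ric\succeq-\frac12n\gamma_1^2\,g$.
\end{lemma}

\begin{proof}
Since $D^3\phi$ is symmetric, the Levi-Civita connection is $\nabla_v=D_v+\Gamma_v$ with $\Gamma_v=\frac12g^{-1}Dg(v)$. Self-concordance says that $\|\Gamma_v\|\le\frac12\gamma_1\|v\|$. For constant vector fields $v,w$ we have $D_v\Gamma_w=\frac12g^{-1}D^2g(v,w)-2\Gamma_v\Gamma_w$. Hence
\[
R(v,w)=D_v\Gamma_w-D_w\Gamma_v+[\Gamma_v,\Gamma_w]=-[\Gamma_v,\Gamma_w],
\]
so $\|R(v,w)\|\le\frac12\gamma_1^2\|v\|\|w\|$. Finally, $\Ric(v,v)=\sum_i\langle R(e_i,v)v,e_i\rangle$ for an orthonormal basis $(e_i)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian} and Corollary~\ref{cor:polytope}]
Since $\langle\nabla\Delta F,v\rangle=\sum_i\nabla^3F(v,e_i,e_i)$, the function $\Delta F$ is $nL_3$-Lipschitz. Also $\alpha\le1\le L_2$. By Lemma~\ref{lem:ricci}, Theorem~\ref{thm:ricci} applies with
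\[
\kappa=\tfrac12n\gamma_1^2,\qquad L=L_2,\qquad N=nL_3
\]
whenever $\epsilon\le1/\max\{n\gamma_1^2,5L_2\}$. Under~\eqref{eq:step},
\[
(nL_2^3+n^2L_3^2)\,\epsilon\le nL_2+nL_3\le B,
\]
which proves~\eqref{eq:main}. The stated choices of $\epsilon$ and $k$ make each term on the right of~\eqref{eq:main} at most $\delta/2$. The maximum in~\eqref{eq:step} is at most $2B$, which gives the last assertion of Theorem~\ref{thm:hessian}.

In the corollary, $\gamma_1=2$ and the chosen step size is at most $1/\max\{4n,5L_2\}$. So Theorem~\ref{thm:ricci} applies, and its bias term equals $\delta/2$. It suffices to take $k\ge\frac4{\alpha\epsilon}\log(2H_\nu(\rho_0)/\delta)$.
\end{proof}

\section{Discussion}

The proof never uses the inequalities involving $\gamma_2$ and $\gamma_3$, so ordinary self-concordance is enough for Theorem~\ref{thm:hessian}. The argument leaves two questions unanswered.
\begin{enumerate}
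\item The Lipschitz bound on $\Delta F$ is used only to control $\nabla\psi_t$. In $\R^n$, a bias of order $\epsilon$ holds without it~\cite{VW19}. Is the same true under a Ricci lower bound alone?
\item As in~\cite{GV22}, the Brownian increments are exact. Does an estimate like~\eqref{eq:goal} hold when each increment is replaced by a geodesic step with Gaussian initial velocity?
\end{enumerate}

\end{document}
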